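# Mode-dispersion kernels of total mass one

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total mass of an associated kernel density estimator usually depends on the sample. We ask which types of kernel avoid this when the mode is placed at the target. We consider smooth two-parameter exponential families on an interval with a finite endpoint, with dispersion measured by one natural parameter and bandwidths tending to zero. Each such interval carries exactly one family of kernels of total mass one: a gamma kernel with target-independent shape on a half-line, and an exponentially tilted power of the cosine on a bounded interval. If the mass need only be independent of the sample, the answer on a bounded interval is unchanged. On a half-line, for families with Lebesgue base measure, it consists of the generalized gamma and lognormal kernels. All these kernels have infinite mean integrated squared error at square integrable densities bounded away from zero near an endpoint. An explicit non-exponential kernel on a bounded interval avoids this defect.

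**Key words:** Associated kernel; edge effect; natural exponential family; normalizing constant; variance function.

**AMS 2010 Mathematics Subject Classification:** Primary 62G07; Secondary 62E10.

**Résumé.** Nous considérons les familles exponentielles lisses à deux paramètres, sur un intervalle ayant une extrémité finie, dont la dispersion est mesurée par un paramètre naturel. Pour des fenêtres tendant vers zéro, le principe mode-dispersion ne donne une masse totale égale à un que dans deux cas : un noyau gamma sur la demi-droite et un noyau cosinus incliné sur un intervalle borné.

## 1. Introduction

Consider an independent sample $X_1,\dots,X_n$ from a density $f$ on an interval $\mathbb T$. Given densities $K_{x,h}$ on $\mathbb T$ which concentrate at the target $x$ as $h\to0$, the associated kernel estimator and its total mass are

$$\widehat f_n(x)=\frac1n\sum_{i=1}^nK_{x,h}(X_i),\qquad \int_{\mathbb T}\widehat f_n(x)\,dx=\frac1n\sum_{i=1}^n\Lambda_h(X_i),\tag{1}$$

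where $\Lambda_h(u)=\int_{\mathbb T}K_{x,h}(u)\,dx$. Libengué Dobélé-Kpoka and Kokonendji (2017) obtain $K_{x,h}$ from a two-parameter family, called a type of kernel, by setting its mode equal to $x$ and its dispersion equal to $h$. Their principle recovers the beta and gamma kernels of Chen (1999, 2000). They observe that the mass in (1) need not be one, and they normalize after estimation.

This defect has mostly been measured or corrected. Gouriéroux and Monfort (2006) renormalize the beta kernel estimator, and Hallberg Szabadváry (2026) finds the asymptotic size of its mass deviation. Exact mass one is obtained by Jones and Henderson (2007) with a Gaussian copula and by Botev *et al.* (2010) with diffusions, but these constructions do not prescribe the mode. On the half-line, the estimator of Chaubey *et al.* (2012), without its boundary perturbation, provides one example with both properties.

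Our aim is to find all the exponential types for which the principle itself gives mass one, or a mass independent of the sample. The closest results known to us concern other exactness properties of exponential families. The renormalized saddlepoint approximation is exact only for the normal, gamma and inverse Gaussian families (Daniels, 1980; Blæsild and Jensen, 1985). Consonni and Veronese (1992) characterize quadratic variance functions through conjugate priors. We borrow Daniels's strategy of extracting differential equations from an asymptotic expansion, and we finish with the classification of Morris (1982). To our knowledge the characterizations below are new, as is the use of the tilted cosine law as a smoothing kernel.

Section 2 defines the exponential types and presents the kernels of constant mass. Section 3 proves the two characterizations. Section 4 examines the resulting estimators at the edges, and Section 5 concludes.

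## 2. Exponential types of kernels

### 2.1. Definitions and construction

Throughout, $\mathbb T$ is an open interval other than $\mathbb R$. Our questions are invariant under affine changes of variable. In statements and proofs we therefore take

$$\mathbb T=(0,\infty),\ \ \sigma(u)=u,\qquad\text{or}\qquad\mathbb T=(-\pi/2,\pi/2),\ \ \sigma(u)=\cos u,$$

unless another interval is specified. We write $u_0$ for the left endpoint.

**Definition 1.** Let $T\in\mathscr C^\infty(\mathbb T)$ satisfy $T'>0$, and put $I=T(\mathbb T)$. Let $s,r\in\mathscr C^\infty(I)$ satisfy $s''>0$ and $s''+h_0r''>0$ for some $h_0>0$. The *exponential type* $(T,s,r)$ is the family of densities on $\mathbb T$ proportional to

$$\exp\{aT(u)-b\,s(T(u))-r(T(u))\},$$

with dispersion parameter $1/b$. It has *Lebesgue base measure* if $r=0$.

For $0\le h\le h_0$, put

$$k_h=s+hr,\qquad d_h(t,\tau)=k_h(t)-k_h(\tau)-k_h'(\tau)(t-\tau).$$

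Since $k_h''>0$, the mode-dispersion principle has the unique solution $b=1/h$, $a=k_h'(T(x))/h$. That is,

$$K_{x,h}(u)=\frac{1}{Z_h(x)}\exp\left\{-\frac{d_h(T(u),T(x))}{h}\right\},\qquad x,u\in\mathbb T.\tag{2}$$

We assume that the normalizing integral $Z_{h_0}(x)$ is finite for every $x$. The same then holds for $0<h\le h_0$, because

$$d_h/h=d_{h_0}/h_0+(1/h-1/h_0)\,d_0.\tag{3}$$

Adding affine functions to $s$ and $r$ does not change (2), and neither does an affine change of the variable $t=T(u)$. Measuring dispersion by another decreasing function of $b$ only relabels $h$.

**Definition 2.** The kernel has *constant mass* $c_h$ at $h$ if $\Lambda_h(u)=c_h<\infty$ for all $u\in\mathbb T$. By (1), this means that every sample gives an estimator of mass $c_h$.

**Remark 1.** The following kernels of Libengué Dobélé-Kpoka and Kokonendji (2017) have the form (2).

| Kernel | $T(u)$ | $s(t)$ | $r(t)$ |
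|---|---|---|---|
| Beta on $(0,1)$, and extended beta by an affine map | $\log\{u/(1-u)\}$ | $\log(1+e^t)$ | $0$ |
| Gamma | $\log u$ | $e^t$ | $0$ |
| Lognormal (their $h^2$ is our $h$) | $\log u$ | $t^2/2$ | $0$ |
| Reciprocal inverse Gaussian | $-1/u$ | $-1/(2t)$ | $-\frac12\log(-t)$ |

Their inverse gamma and inverse Gaussian kernels exist only for a bounded range of targets. For these $\int_0^\infty\Lambda_h(u)\,du<\infty$, so the mass is not constant. Their Pareto kernel is not of exponential type and has mass $1/(1+h)$.

### 2.2. Examples of kernels with constant mass

Let $p>0$. On $(0,\infty)$, define the generalized gamma and lognormal kernels by

$$GG_{x,p,q}(u)\propto u^{pq}\exp\{-p(u/x)^q\},\qquad LN_{x,p}(u)\propto\exp\left\{-\frac p2\log^2(u/x)\right\},$$

where $q\ne0$ and $p+1/q>0$. We write $GA_{x,p}=GG_{x,p,1}$ for the gamma density with shape $p+1$ and mode $x$. This is the kernel behind the estimator of Chaubey *et al.* (2012). Chen's gamma kernel instead keeps the scale fixed as $x$ varies.

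On $(-\pi/2,\pi/2)$, define the *tilted cosine kernel*

$$TC_{x,p}(u)=\frac{2^p\left|\Gamma\left(1+\frac p2+\frac{ip}2\tan x\right)\right|^2}{\pi\,\Gamma(p+1)}\,(\cos u)^p\,e^{pu\tan x}.\tag{4}$$

As a distribution, it is the conjugate prior of the hyperbolic secant family (Diaconis and Ylvisaker, 1979; Morris, 1983).

All these kernels have the form (2) with $r=0$ and $p=1/h$. For $GG$, take $T(u)=\operatorname{sgn}(q)u^q$ and $s(t)=-\log|t|$. For both $GA$ and $TC$, take $T(u)=u$ and $s=-\log\sigma$.

**Proposition 1.** *The kernels $GG$, $LN$ and $TC$ have the respective constant masses*

$$\frac{p^{1/q}\,\Gamma(p)}{\Gamma(p+1/q)},\qquad e^{-1/(2p)},\qquad 1.$$

*In particular, $GA$ and $TC$ have mass one for every $p>0$.*

**Proof.** The first two kernels have the form $x^{-1}\kappa(u/x)$. The substitution $z=u/x$ shows that their mass is $\int\kappa(z)z^{-1}dz$, which gives the stated values.

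For $TC$, put $\zeta=(p+i\theta)/2$. We use Cauchy's cosine integral (Olver *et al.*, 2010, formula 5.12.5),

$$\int_{-\pi/2}^{\pi/2}(\cos u)^pe^{\theta u}du=\frac{\pi\Gamma(p+1)}{2^p|\Gamma(1+\zeta)|^2},$$

and the Laplace transform of the generalized hyperbolic secant law (Morris, 1982),

$$\int_{\mathbb R}\frac{2^{p-2}|\Gamma(\zeta)|^2}{\pi\Gamma(p)}\,e^{\theta u}d\theta=(\cos u)^{-p},\qquad |u|<\pi/2.$$

The first formula shows that (4) is a density. With $\theta=p\tan x$, we have $dx=p\,d\theta/(4|\zeta|^2)$ and $|\Gamma(1+\zeta)|^2=|\zeta|^2|\Gamma(\zeta)|^2$. The second formula then gives $\int TC_{x,p}(u)\,dx=1$. ■

The variation between samples in the lognormal row of Table 5 of Libengué Dobélé-Kpoka and Kokonendji (2017) must therefore be numerical in origin.

## 3. Characterization of the kernels with constant mass

### 3.1. Properties

Suppose that (2) has constant mass $c_h$ at $h$. We read the kernel as a density in the target. Put

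$$y_h(x)=k_h'(T(x)),\qquad J_h=k_h'(I),\qquad J=J_0.$$

For $t=T(u)$, let $\xi$ have density $x\mapsto K_{x,h}(u)/c_h$, and let $Y=y_h(\xi)$. By (2), the law of $Y$ is

$$\mathbb P_t(dy)=\exp\{(ty-k_h(t))/h\}\,\nu_h(dy),\qquad t\in I,\tag{5}$$

where $\nu_h$ does not depend on $t$, is absolutely continuous, and is concentrated on $J_h$. This is a natural exponential family, with mean $k_h'(t)$ and variance $hk_h''(t)$.

For every $h\in[0,h_0]$, define three functions of $y=k_h'(t)$ by

$$V_h(y)=k_h''(t),\qquad U_h(y)=T^{-1}(t)-u_0,\qquad w_h(y)=(T^{-1})'(t).$$

They are positive, smooth in $(h,y)$ near $\{0\}\times J$, and satisfy $U_h'=w_h/V_h$. We drop the index $h$ when no confusion arises.

Differentiating (5) gives the usual recursion for the central moments $m_j(y)$ of $Y$ (see, e.g., Ismail and May, 1978):

$$m_0=1,\qquad m_1=0,\qquad m_{j+1}=hV(m_j'+jm_{j-1}).$$

In particular,

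$$\begin{aligned}&m_2=hV,\qquad m_3=h^2VV',\qquad m_4=3h^2V^2+h^3V(VV')',\\&m_5=10h^3V^2V'+O(h^4),\qquad m_6=15h^3V^3+O(h^4).\end{aligned}\tag{6}$$

By induction, for $j\ge2$ the ratio $m_j/V$ is a finite linear combination, with numerical coefficients, of terms

$$h^{d+1}V^{(i_1)}\cdots V^{(i_d)},\qquad i_1+\dots+i_d=2d+2-j.\tag{7}$$

Hence $m_j=O(h^{\lceil j/2\rceil})$ locally uniformly, and the same holds for its derivatives.

**Proposition 2.** *Suppose that (2) has constant mass $c_h$ for all $h$ in a set $\mathcal H$ accumulating at $0$. For $\chi\in\mathscr C_c^\infty(J)$ and $N\ge1$, as $h\to0$ in $\mathcal H$,*

$$\sum_{j=2}^{2N+1}\frac{(-1)^j}{j!}\int\chi\left(\frac{w_hm_j}{V_h}\right)^{(j-1)}dy=\left(\frac1{c_h}-1\right)\int\chi\,U_h\,dy+O(h^{N+1}).\tag{8}$$

**Proof.** Put $g(y)=\int_y^\infty\chi$. For small $h$, the support of $\chi$ lies in $J_h$. Since $u_0$ is finite, $g\circ y_h$ is integrable on $\mathbb T$, with integral $\int\chi U_h$. Fubini's theorem and $\int K_{x,h}(u)\,du=1$ give

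$$\int_{\mathbb T}\left\{\mathbb E_{T(u)}\,g(Y)-g(y_h(u))\right\}du=\left(\frac1{c_h}-1\right)\int\chi\,U_h\,dy.\tag{9}$$

Choose $t_-<\tau_-<\tau_+<t_+$ in $I$ such that $\chi$ is supported in $(k_h'(\tau_-),k_h'(\tau_+))$ for all small $h$. For $t=T(u)>t_+$, the absolute value of the integrand on the left of (9) is at most

$$\|\chi\|_1\,\mathbb P_t\{Y\le k_h'(\tau_+)\}\le\|\chi\|_1\,\mathbb E_t\,e^{(\tau_+-t)(Y-k_h'(\tau_+))/h}=\|\chi\|_1\,e^{-d_h(t,\tau_+)/h}.$$

In this region $d_0(t,\tau_+)\ge d_0(t_+,\tau_+)>0$. By (3) and the finiteness of $Z_{h_0}$, its contribution is exponentially small in $1/h$. The region $t<t_-$ is treated in the same way.

On the remaining compact interval, expand $g(Y)$ about its mean argument $y_h(u)$ to order $2N+1$. The expected remainder is $O(m_{2N+2})=O(h^{N+1})$. Finally, substitute $du=(w_h/V_h)\,dy$, use $g^{(j)}=-\chi^{(j-1)}$, and integrate the $j$th term by parts $j-1$ times. ■

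**Proposition 3.** *Suppose that (2) has constant mass at $h$ and that $V_h$ is a polynomial of degree at most two. After an affine change of $t$, and up to an added affine function, $k_h$ is a positive multiple of one of the following:*

(i) *$t^2$, with $I=\mathbb R$;*

(ii) *$-\log|t|$, with $I=(0,\infty)$ or $I=(-\infty,0)$;*

(iii) *$-\log\cos t$, with $I=(-\pi/2,\pi/2)$.*

**Proof.** The mean domain of the full natural exponential family generated by $\nu_h$ contains $J_h$. It is also contained in $J_h$, because $\nu_h$ is concentrated on that interval. So $I/h$ is the whole interior of the natural parameter set, and the variance function is $hV_h$.

By Morris (1982), a natural exponential family whose variance function has degree at most two is, up to affine maps and convolution powers, normal, gamma, hyperbolic secant, Poisson, binomial or negative binomial. Absolute continuity excludes the last three. The cumulant functions of the first three are (i), (ii) and (iii). ■

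### 3.2. Total mass one

**Theorem 1.** *Let (2) come from an exponential type on $\mathbb T\neq\mathbb R$. It has mass one for a sequence of bandwidths tending to zero if and only if, for all $0<h\le h_0$,*

$$K_{x,h}=GA_{x,p}\ \text{ on }(0,\infty),\qquad\text{respectively}\qquad K_{x,h}=TC_{x,p}\ \text{ on }(-\pi/2,\pi/2),$$

*where $p=p_1/h+p_0$ for constants $p_1>0$ and $p_0$. It then has mass one at every bandwidth.*

**Proof.** Sufficiency is Proposition 1. We prove necessity in three steps.

*First step: $T$ is affine.* With $c_h=1$ and $N=1$, relation (8) reads $\frac h2\int\chi w_0'=O(h^2)$. Hence $w_0$ is constant and $T$ is affine. We may take $T(u)=u$, so that $I=\mathbb T$ and $w_h=1$.

*Second step: every $V_h$ has degree at most two.* Apply (8) with $N+1$ in place of $N$, and group the terms (7) according to $d$. This gives

$$\sum_{d=1}^{N}h^{d+1}\int\chi\,Q_d[V_h]\,dy=O(h^{N+2}),\tag{10}$$

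where $Q_d[V]$ is a linear combination of products of $d$ derivatives of $V$. The orders in each product add up to

$$(2d+2-j)+(j-1)=2d+1.$$

Therefore **each product contains a derivative of order at least three**. Moreover, by (6),

$$Q_1[V]=-\tfrac16V'''+\tfrac18V'''=-\tfrac1{24}V'''.$$

Let $v_0,v_1,\dots$ be the Taylor coefficients of $V_h$ in $h$ at $0$. We show by induction that all $v_i'''$ vanish on $J$. Let $N\geq1$, and suppose this is known for $i<N-1$. Then each derivative of $V_h$ of order at least three is $O(h^{N-1})$, locally uniformly. The terms of (10) with $d\ge2$ are thus $O(h^{N+2})$, and (10) reduces to

$$h^{N+1}\int\chi\,v_{N-1}'''\,dy=O(h^{N+2}).$$

As $\chi$ is arbitrary, $v_{N-1}'''=0$, which completes the induction.

For fixed $t$, it follows that

$$V_h'''(k_h'(t))=\left(\frac1{s''(t)+hr''(t)}\,\frac{\partial}{\partial t}\right)^3\{s''(t)+hr''(t)\}$$

vanishes to infinite order at $h=0$. The right side is a rational function of $h$, so it vanishes identically.

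*Third step: identification.* Apply Proposition 3 at two bandwidths of the sequence. Since $I=\mathbb T$, both functions $k_h$ are multiples of $-\log\sigma$ up to affine functions. The same is then true of $s$ and $r$. Calling the two multiples $p_1$ and $p_0$ gives the result. ■

With Remark 1, this shows that none of the eight kernels of Libengué Dobélé-Kpoka and Kokonendji (2017) has mass one at any sufficiently small bandwidth.

### 3.3. Total mass independent of the sample

A constant mass different from one can be divided out before any data are seen. The next result describes what this extra freedom allows.

**Theorem 2.** *Let (2) come from an exponential type and have constant mass for a sequence of bandwidths tending to zero.*

(a) *If $\mathbb T$ is bounded, the mass is one and the kernel is $TC$.*

(b) *If $\mathbb T=(0,\infty)$ and the type has Lebesgue base measure, the kernel is $LN_{x,p}$ or $GG_{x,p,q}$, with $q$ fixed and $p$ proportional to $1/h$.*

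*Conversely, all these kernels have constant mass.*

**Proof.** The converse is Proposition 1. In case (a), integrating $K_{x,h}(u)$ in both variables gives $c_h|\mathbb T|=|\mathbb T|$, and Theorem 1 applies.

In case (b), the functions $V,U,w$ do not depend on $h$. By (6), relation (8) with $N=3$ becomes

$$\int\chi\,(hG_1'+h^2G_2'+h^3G_3')\,dy=(c_h^{-1}-1)\int\chi U\,dy+O(h^4).$$

Here $G_1=w/2$ and, with $W=V^2$,

$$\begin{aligned}24G_2&=-4(wV')'+3(wV)''=3Vw''+2V'w'-V''w,\\48G_3&=\{wW''-2(wW')'+(wW)''\}''=(V^2w'')''.\end{aligned}\tag{11}$$

Whenever $\int\chi U=0$, we obtain $\int\chi G_d'=0$ for $d=1,2,3$. Each $G_d'$ is therefore a constant multiple of $U$. In particular, for some constant $\gamma$,

$$w'=\gamma U,\qquad\text{and hence}\qquad Vw''=\gamma w.\tag{12}$$

*First case: $\gamma=0$.* We may take $T(u)=u$. We show that $c_h=1$, so that Theorem 1 gives $GA$.

Write $y=s'(u)$, and let $g$ be as in (9). Then

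$$\mathbb E_ug(Y)-g(y)=\int g''(z)\rho_u(z)\,dz,\qquad\rho_u(z)=\mathbb E_u(Y-z)_+-(y-z)_+.$$

Jensen's inequality and the bound $(z-y)\mathbb P_u(Y>z)\ge-(y-z)_+$ give

$$0\le\rho_u(z)\le\mathbb E_u\{(Y-y)\mathbf 1_{Y>z}\}=h\,\frac{\partial}{\partial u}\mathbb P_u(Y>z).$$

Thus $\int_0^\infty\rho_u(z)\,du\le h$. For $\chi\ge0$, relation (9) yields

$$|c_h^{-1}-1|\int\chi U\,dy\le h\int|\chi'|\,dy.$$

We can let $\chi$ increase to $1$ on $J$ while keeping $\int|\chi'|=2$. So it suffices to prove that $\int_JU=\infty$.

With $y^*=\sup J$, we have $\int_JU=\int_0^\infty\{y^*-s'(u)\}\,du$, which is infinite if $y^*=\infty$. If $y^*<\infty$, then (5) and dominated convergence give

$$e^{\{s(u)-y^*u\}/h}=\int_Je^{u(y-y^*)/h}\,\nu_h(dy)\longrightarrow0\qquad(u\to\infty).$$

Hence $y^*u-s(u)\to\infty$, and the integral is again infinite.

*Second case: $\gamma\ne0$.* Now $w'$ never vanishes, and $G_2$ and $G_3$ are affine functions of $w$. By (11) and (12),

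$$24G_2=3\gamma w+2V'w'-V''w,\qquad48G_3=\gamma\,(\gamma w+2V'w'+V''w).$$

Consequently there are constants such that

$$V'w'=\alpha w+\beta,\qquad V''w=\alpha_1w+\beta_1.\tag{13}$$

Since $(Vw'^2)'=\{(\alpha+2\gamma)w+\beta\}w'$, we have $Vw'^2=H(w)$ for a nonzero polynomial

$$H(z)=(\alpha/2+\gamma)z^2+\beta z+\delta.$$

Differentiating the first equation of (13) gives

$$V'w''=(\alpha-V'')\,w'.\tag{14}$$

It follows that

$$\alpha_1+\frac{\beta_1}{w}=V''=\alpha-\frac{(Vw'')(V'w')}{Vw'^2}=\alpha-\frac{\gamma w(\alpha w+\beta)}{H(w)}.$$

As $w$ ranges over an interval, this is an identity between rational functions of $w$. Its right side has no pole at $w=0$. Indeed, if $\beta\ne0$, then $H$ vanishes there to order at most one. If $\beta=0$, the numerator is divisible by $w^2$, while $H$ has degree at most two. Hence $\beta_1=0$ and $V''$ is constant.

We now go through the cases of Proposition 3.

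- In case (i), $V$ is constant and $U''=\gamma U/V$ on $\mathbb R$. Since $U>0$ and $U(-\infty)=0$, the function $U$ is an exponential. So $T$ is affine in $\log u$, and the kernel is $LN$.
- In case (ii), $y$ is proportional to $1/t$ and $V$ to $y^2$. By (14), $U=w'/\gamma$ is a multiple of a power of $|y|$, and the exponent is nonzero because $U'>0$. So $T(u)$ is proportional to $u^q$ with $q\neq0$, and the kernel is $GG$.
- In case (iii), $V'$ vanishes at exactly one point. There (14) gives $\alpha=V''$, so $V'w''=0$ everywhere. This contradicts (12). ■

The families in (b) are the exponential families with a scale parameter found by Ferguson (1962). Scale equivariance was not assumed here: it is forced by the constant mass.

## 4. The density estimators at the edges

### 4.1. Exponential kernels

**Proposition 4.** *For each kernel $K$ among $GG$, $LN$ and $TC$, the ratio of $\int_{\mathbb T}K_{x,h}(u)^2dx$ to $1/\sigma(u)$ is bounded above and below by positive constants independent of $u$. Consequently, if $f\in L^2(\mathbb T)$ is bounded away from zero near a finite endpoint, the mean integrated squared error (MISE) of $\widehat f_n$ is infinite for every $n$ and $h$.*

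**Proof.** For a kernel $x^{-1}\kappa(u/x)$, the integral equals $u^{-1}\int\kappa^2$.

For $TC$, put $z=|u-x|/\sigma(x)$. Since $s''=\sigma^{-2}$ and $|\sigma'|\le1$, we have $d_0(u,x)\ge z-\log(1+z)$. Also, every $u$ with $z\le1/2$ belongs to $\mathbb T$ and satisfies $d_0(u,x)\le2z^2$. Let $\mathcal Z_{x,h}$ have density $TC_{x,1/h}$. Uniformly in $x$ and in bounded $h$, these inequalities give

$$Z_h(x)\asymp h^{1/2}\sigma(x),\qquad\mathbb E|\mathcal Z_{x,h}-x|^j=O(h^{j/2}).\tag{15}$$

Now $K_{x,h}^2=K_{x,h/2}\,Z_{h/2}(x)/Z_h(x)^2$. Apply (5) at bandwidth $h/2$. The variable $Y=\tan\xi$ has mean $\tan u$ and variance $h/(2\cos^2u)$. By the Jensen and Cauchy–Schwarz inequalities,

$$\frac1{\cos u}\le\mathbb E_u\frac1{\cos\xi}=\mathbb E_u\sqrt{1+Y^2}\le\frac{\sqrt{1+h/2}}{\cos u}.$$

Therefore

$$\int_{\mathbb T}K_{x,h}(u)^2dx\asymp\frac{h^{-1/2}}{\cos u}.\tag{16}$$

Finally, for all three kernels, nonnegativity gives $\mathbb E\int\widehat f_n^{\,2}\ge n^{-1}\iint K_{x,h}(u)^2f(u)\,dx\,du$. The right side is infinite when $\int f/\sigma=\infty$. ■

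This edge effect lies in the variance alone, and it leaves the usual $L^1$ rate intact.

**Proposition 5.** *Let $f\in\mathscr C^2[-\pi/2,\pi/2]$, and let $\widehat f_n$ use $TC_{x,1/h}$. Its bias is $O(h)$ uniformly on $\mathbb T$. For $h=n^{-2/5}$,*

$$\mathbb E\int_{\mathbb T}|\widehat f_n-f|=O(n^{-2/5}).$$

*If also $f(\pm\pi/2)=0$, the MISE is $O(n^{-4/5})$.*

**Proof.** The derivative of $u\mapsto\cos u\;TC_{x,1/h}(u)$ integrates to zero, which gives

$$\mathbb E\sin(\mathcal Z_{x,h}-x)=-h\cos x\;\mathbb E\sin\mathcal Z_{x,h}.$$

With (15), both $\mathbb E(\mathcal Z_{x,h}-x)$ and $\mathbb E(\mathcal Z_{x,h}-x)^2$ are uniformly $O(h)$. Taylor's formula gives the bound on the bias. Next,

$$\operatorname{Var}\widehat f_n(x)\le\frac{\|f\|_\infty}{nZ_h(x)}=O\left(\frac1{nh^{1/2}\cos x}\right),$$

and $(\cos x)^{-1/2}$ is integrable. The $L^1$ risk is thus $O(h+n^{-1/2}h^{-1/4})$. If $f$ vanishes at both ends, then $\int f/\sigma<\infty$, and (16) bounds the MISE by $O(h^2+n^{-1}h^{-1/2})$. ■

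### 4.2. A non-exponential kernel

The conflict between mass one and finite MISE disappears outside the exponential types.

**Proposition 6.** *On $(0,1)$ there are unimodal kernels with mode $x$ and mass one such that, for every density $f\in\mathscr C^2[0,1]$, the bias is uniformly $O(h)$ and the MISE is $O(h^2+n^{-1}h^{-1/2})$ for $h\le1$.*

**Proof.** Let $\psi(v)=\sin^2v$ on $[0,\pi/2]$, extended by $0$ on the left and by $1$ on the right. For $\eta>0$, put

$$\psi_\eta(v)=\frac1{2\eta}\int_{v-\eta}^{v+\eta}\psi,\qquad\ell(v)=\psi(v+\eta)-\psi(v-\eta).$$

Then $\psi_\eta$ is an increasing bijection from $(-\eta,\pi/2+\eta)$ onto $(0,1)$, with derivative $\ell/(2\eta)$. For $x=\psi_\eta(v)$, let $R_{x,\eta}$ be the uniform density on $(\psi(v-\eta),\psi(v+\eta))$. This interval contains $x$.

A point $u=\psi(v_0)$ of $(0,1)$ lies in the interval exactly when $|v-v_0|<\eta$. Hence

$$\int_0^1R_{x,\eta}(u)\,dx=\int_{v_0-\eta}^{v_0+\eta}\frac1{\ell(v)}\,\frac{\ell(v)}{2\eta}\,dv=1,\qquad\iint R_{x,\eta}(u)^2\,du\,dx=1+\frac\pi{4\eta}.$$

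The interval has length at most $2\eta$. Its midpoint is $x+O(\eta^2)$ uniformly, because $\psi'$ is Lipschitz.

Now set

$$K_{x,h}=\int_0^{\sqrt h}R_{x,\eta}\,\frac{2\eta}h\,d\eta.$$

This is a mixture of uniform densities on intervals which contain $x$ and shrink to $x$ as $\eta\to0$. It is therefore unimodal with mode $x$, and it has mass one. Taylor's formula gives a uniform bias $O(h)$. By convexity, $\iint K_{x,h}^2\le1+\pi/(2\sqrt h)$, which bounds the integrated variance. ■

## 5. Concluding remarks

Among the exponential types of Definition 1, requiring mass one for small bandwidths determines the kernel from the support. On a bounded interval it selects the tilted cosine kernel in place of the extended beta kernel. The price is an infinite MISE at densities that stay away from zero near an edge.

Neither the exponential form nor the position of the mode can be dropped from Theorem 1. Proposition 6 shows this for the first. For the second, the Gaussian copula kernel of Jones and Henderson (2007) is exponential and has mass one, but its mode is $\Phi(\Phi^{-1}(x)/\varrho)$, where $\Phi$ is the standard normal distribution function and $\varrho$ the correlation.

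We have not treated mass one at a single bandwidth, dispersion parameters that depend nonlinearly on both natural parameters, or Theorem 2(b) with $r\ne0$. The whole line is also excluded. There every location family has mass one, including the normal and log-gamma families, and the proof of Proposition 2 does not apply because it uses a finite endpoint.
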